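# The Price of Uncorrelated Errors in Tree Linear Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tree of a tree linear cascade with nonzero coefficients is identifiable even when the errors are only uncorrelated. We determine, up to constant factors, how many samples are needed to find it. We consider unit-variance cascades on $d$ variables whose nonroot error variances are at most $1/2$ and within a constant factor of a number $\delta$, and whose standardized errors have bounded $q$th moments for some $q>2$. Put $\ell=\min\{d,1/\delta\}$. At fixed confidence, the minimax sample size has order $\ell^{q/(q-2)}\log(2d/\ell)$ for uncorrelated errors, $\ell\log(2d/\ell)$ for pairwise or three-wise independent errors, and $\log d$ for four-wise or mutually independent errors. So when $\delta\le 1/d$, giving up independence raises the cost from logarithmic to polynomial in $d$. A median-of-means form of cascade regression attains all three rates.

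## I. Introduction

Sparse structural equation models are attractive in high dimensions because their graphs can often be learned from a number of samples logarithmic in the number of variables. Such guarantees usually assume independent errors. This assumption fails, for example, when the parts of a system are hit by occasional common shocks.

Landolfi and Lall [1] studied linear models $x=Ax+e$ on a rooted tree with errors that are only uncorrelated, and named them *tree linear cascades*. They identified the tree as the maximum spanning tree of the squared correlations, and showed that it solves a least-squares problem called *cascade regression*. They left the sample complexity to future work.

A cascade has the same covariance as a Gaussian tree model, so one might hope that the Gaussian sample bounds carry over. We show that they do not, and we find the bounds that replace them.

*a) Three rates:* We work with unit-variance cascades on $d$ variables. The nonroot error variances lie in $[\delta,L\delta]$, where $L\ge2$ is fixed and $L\delta\le1/2$. The standardized errors have bounded $q$th moments, with $2<q\le\infty$. The number $\ell=\min\{d,1/\delta\}$ measures how far a correlation can persist along the tree. To recover the tree with failure probability $\beta\le1/4$, the following sample sizes are necessary and sufficient, up to constants.

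| Errors | Sample size | For $\delta\le1/d$ and fixed $\beta$ |
|---|---|---|
| uncorrelated | $\ell^{q/(q-2)}\log\frac{d}{\ell\beta}$ | $d^{q/(q-2)}$ |
| pairwise or three-wise independent | $\ell\log\frac{d}{\ell\beta}$ | $d$ |
| four-wise or mutually independent | $\log\frac d\beta$ | $\log d$ |

For instance, with bounded fourth moments and $\delta\le 1/d$, uncorrelated errors require order $d^2$ samples, whereas independent errors require order $\log d$.

*b) Lower bounds:* Our hard cascades are standardized random walks. A walk with uncorrelated steps can end exactly where it began, except on a rare event which carries all of its variance. Two distant vertices then agree in almost every sample. Until the rare event is seen, no estimator can tell which is which.

*c) Median cascade regression:* To match the lower bounds, we split the data into batches and weight each pair of vertices by the median of its squared empirical correlations. A union bound over pairs would lose a logarithmic factor. We avoid this loss by chaining along a tour of the tree.

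*d) Contributions:* The main results are the lower bounds (Theorem 1) and the upper bounds (Theorem 2) in the table. Three corollaries concern its first two rows. With a small multiple of $\ell^{q/(q-2)}$ or $\ell$ samples, respectively, one cannot even recover a fixed fraction of the edges (Corollary 1). For bounded errors, the unmodified estimator of [1] is rate optimal (Corollary 2). The last column remains valid, up to a factor of $\log d$, if the condition on the variances is replaced by a fixed small lower bound on partial correlations (Corollary 3).

*e) Outline:* Section II covers earlier work. Section III states the problem and proves the lower bounds, and Section IV gives the estimator. Section V compares the results with those for Gaussian trees, and Section VI concludes. The probability estimates are in the Appendix.

### A. Notation and preliminaries

For random variables we write $\langle S,S'\rangle=\mathbb E(SS')$ and $\|S\|=\langle S,S\rangle^{1/2}$. The $L_q$ norm is $\|S\|_{L_q}$. Logarithms are natural.

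Let $T$ be a tree on $\{1,\dots,d\}$ with root $r$, and let $\mathrm{pa}_i$ be the parent of $i\ne r$. A *cascade* on $(T,r)$ is a random vector satisfying
$$x_r=e_r,\qquad x_i=A_{i\,\mathrm{pa}_i}x_{\mathrm{pa}_i}+e_i\quad(i\ne r),$$
where the errors $e_i$ are uncorrelated and have zero mean and positive variance. Unless we say otherwise, $\|x_i\|=1$ for all $i$. The *standardized errors* $\varepsilon_i=e_i/\|e_i\|$ are orthonormal.

We use two facts from the appendix of [1]. First, the correlation $\rho_{ij}=\langle x_i,x_j\rangle$ is the product of the coefficients on the path from $i$ to $j$. Second, $\|e_i\|^2=1-A_{i\,\mathrm{pa}_i}^2$ for $i\neq r$.

The errors are *$t$-wise independent* if every set of at most $t$ of them is mutually independent. So $t=1$ means that they are only uncorrelated, and $t=\infty$ means that they are mutually independent.

Let $\{i,j\}$ be an edge and $v$ a third vertex. Name the endpoints so that the path from $v$ to $j$ passes through $i$. Then $\rho_{jv}=\rho_{ij}\rho_{iv}$, and the squared partial correlation of $x_i$ and $x_j$ given $x_v$ is
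$$\frac{\rho_{ij}^2(1-\rho_{iv}^2)}{(1-\rho_{ij}^2)+\rho_{ij}^2(1-\rho_{iv}^2)}=1-\frac{1-\rho_{ij}^2}{1-\rho_{jv}^2}.\tag{1}$$
For $\phi\in(0,1)$, a cascade is *$\phi$-faithful* if (1) is at least $\phi$ for every edge and every third vertex. This is the strong tree-faithfulness condition of [5], written for squared correlations.

## II. Related Work

Learning a tree by a maximum spanning tree computation goes back to Chow and Liu [2], and the Gaussian case is well understood. Tan, Anandkumar and Willsky [3] analyze error exponents. Lou, Hu and Li [4] give sample bounds logarithmic in $d$ for polytrees whose edge correlations are bounded away from $0$ and $1$ in magnitude.

The closest results to ours allow correlations near $1$. Wang, Gao, Tai, Aragam and Bhattacharyya [5] show that the minimax sample size for $\phi$-faithful Gaussian trees and polytrees has order $\phi^{-1}\log d$. Daskalakis, Kandiros and Yao [6] learn sparse equal-variance Gaussian models from logarithmically many samples, with no dependence on the condition number. Section V shows that neither guarantee extends to three-wise independent errors, even bounded ones.

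Identifiability with dependent errors is studied in [1] and, under mean independence, by Mesters, Ribot, Seigal and Zwiernik [7]. We know of no earlier minimax rates for tree recovery with uncorrelated or $t$-wise independent errors.

Several of our tools are standard. Walks with limited independence are known to behave unlike ordinary random walks [8], [9]. The sign-valued case of Lemma 1 is a folklore example; see [10] for exchangeable distributions of this kind. Combining four-wise independence with a median of averages to estimate a second moment is the idea of Alon, Matias and Szegedy [11], and [12] surveys median-of-means methods. Lemma 7 uses the classical dyadic chaining argument.

## III. Lower bounds for recovering the tree

Identifiability says that different trees give different covariances. In this section we show that the corresponding distributions can nevertheless agree outside an event of small probability.

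### A. Definition

Fix $q\in(2,\infty]$, $\kappa\ge2$, $L\ge2$ and $t\in\{1,2,\dots,\infty\}$. For $d\ge5$ and $0<\delta\le1/(2L)$, let $\mathcal C(d,\delta)$ be the set of cascades on $d$ variables such that

1. $\delta\le\|e_i\|^2\le L\delta$ for every nonroot vertex $i$,
2. $\|\varepsilon_i\|_{L_q}\le\kappa$ for every $i$, and
3. the errors are $t$-wise independent.

Every such cascade is $\phi$-faithful with $\phi=1/(2L+1)$, however small $\delta$ is. Indeed, in (1) we have $1-\rho_{ij}^2\le L\delta$ and $\rho_{ij}^2(1-\rho_{iv}^2)\ge\delta/2$.

**Problem 1 (Minimax tree recovery).** Given $\beta\in(0,1/4]$, find the least $n$ for which some estimator, given $n$ independent samples of any $x\in\mathcal C(d,\delta)$, returns the undirected tree of $x$ with probability at least $1-\beta$. Denote this number by $n^\star$.

Estimators may be randomized, and they may use all the parameters of the class. Define
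$$\ell=\min\{d,1/\delta\},\qquad
\gamma=\begin{cases}q/(q-2)&t=1,\\ 1&t=2,3,\\ 0&t\ge4,\end{cases}$$
where $q/(q-2)$ means $1$ if $q=\infty$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $q,\kappa,L$ and may change from line to line.

### B. Walks that end where they begin

**Lemma 1.** *Let $k\ge2$ be even and $0<p\le1/k$. There is a random vector $z\in\mathbb R^k$ with zero mean and identity covariance such that $\sum_iz_i=0$ with probability $1-p$. It has two further properties.*

*(i) If $p=1/k$, the $z_i$ are three-wise independent fair signs.*

*(ii) If $q<\infty$ and $p=k^{-q/(q-2)}$, then $\|z_i\|_{L_q}\le2$.*

*Proof.* With probability $p$, let $z=\pm(pk)^{-1/2}(1,\dots,1)$ with a fair sign. Otherwise let $z$ be $\mu$ times a uniformly random sign vector with zero sum, where $\mu^2=(1-1/k)/(1-p)\le1$. The law of $z$ is symmetric and $\mathbb Ez_i^2=1$. For $i\ne j$,
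$$\mathbb E(z_iz_j)=\frac1k-\frac{1-1/k}{k-1}=0.$$

If $p=1/k$, all entries are $\pm1$. Products of one or three entries have mean zero by symmetry, and products of two distinct entries have mean zero by the display. These moments determine the law of any three signs, which proves (i). For (ii), note that $\mathbb E|z_i|^q\le1+p(pk)^{-q/2}=2$. ∎

Next we turn these vectors into cascades. Put $N=1/(2\delta)$, and take a rooted tree in which the depth $\mathrm{dep}(i)$ of every vertex is at most $N$. Given zero-mean orthonormal variables $\varepsilon_i$, define
$$x_i=\frac{\sqrt N\,\varepsilon_r+\sum_u\varepsilon_u}{\sqrt{N+\mathrm{dep}(i)}},\tag{2}$$
where $u$ ranges over the nonroot vertices of the path from $r$ to $i$, including $i$ if $i\neq r$. Then $\|x_i\|=1$. For $i\ne r$,
$$x_i=\sqrt{\frac{N+\mathrm{dep}(i)-1}{N+\mathrm{dep}(i)}}\;x_{\mathrm{pa}_i}+\frac{\varepsilon_i}{\sqrt{N+\mathrm{dep}(i)}}.$$
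So $x$ is a cascade whose nonroot error variances lie in $[\delta,2\delta]$.

Our trees have several *legs*, which are paths of $k$ edges that start at the root and are otherwise disjoint. The last vertex of a leg is its *tip*. On the nonroot vertices of each leg, the standardized errors are an independent copy of $z$. All other standardized errors are independent fair signs. We choose
$$p=k^{-\gamma}\ \text{ if } t\le3,\qquad k=2\text{ and } p=1/2\ \text{ if } t\ge4.\tag{3}$$
In the second case all the errors are mutually independent. In both cases, Lemma 1 shows that $x\in\mathcal C(d,\delta)$.

Call a leg *silent* in a sample if its copy of $z$ sums to zero. By (2), the tip of a silent leg equals $\sqrt{N/(N+k)}\,\varepsilon_r$. Hence all silent legs have the same value at their tips.

### C. The number of samples required

**Theorem 1.** *If $t\le3$, then*
$$n^\star\ge\frac1{32}\Big(\frac\ell5\Big)^{\gamma}\log\frac{d}{\ell\beta}.$$
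*If $t\ge4$, then $n^\star\ge\frac1{32}\log(d/\beta)$.*

*Proof.* If $t\le3$, take $k=2\lfloor\min\{d-1,1/\delta\}/4\rfloor$, so that $\ell/5\le k\le\ell$. If $t\ge4$, take $k=2$. In both cases $2\le k\le N$ and $2k\le d-1$. Choose $p$ by (3) and put
$$m=\Big\lfloor\frac{d-1}{2k}\Big\rfloor\ge\max\Big\{1,\frac d{5k}\Big\}.$$
Form the cascade (2) on a tree with $m$ pairs of legs, attaching any remaining vertices to the root.

For $\omega\in\{0,1\}^m$, exchange the labels of the two tips in pair $j$ whenever $\omega_j=1$. The resulting $2^m$ cascades belong to $\mathcal C(d,\delta)$. Their trees are distinct, because the two tips of a pair have different parents.

Draw $\omega$ uniformly. Generate the data by drawing the errors for $n$ samples, applying (2), and then exchanging labels according to $\omega$. Let $U$ be the set of pairs whose two legs are silent in all $n$ samples. Each pair belongs to $U$ independently with probability
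$$\pi=(1-p)^{2n}\ge\exp(-4pn),$$
where we used $p\le1/2$.

Condition on the errors, on the bits $\omega_j$ with $j\notin U$, and on the estimator's own randomness. The data, and so the output, are now fixed. The true tree is uniform over $2^{|U|}$ possibilities. Therefore the probability of success is at most
$$\mathbb E\,2^{-|U|}=(1-\pi/2)^m\le\exp(-m\pi/2).$$

An estimator solving Problem 1 succeeds with probability at least $1-\beta\ge\exp(-4\beta/3)$. It follows that $m\pi\le8\beta/3$. Thus $n\ge(\log y)/(4p)$, where $y=3m/(8\beta)\ge3/2$. Since $d/(k\beta)\le40y/3\le y^8$, we obtain
$$n\ge\frac1{32p}\log\frac d{k\beta}.\tag{4}$$
Substituting the values of $k$ and $p$ gives both claims. ∎

The estimator in this proof may be told everything about the model except the labels of the tips. The proof also shows why we need a moment assumption beyond those of [1]. With only uncorrelated errors of finite variance, Lemma 1 allows $p\to0$. Then (4) shows that no finite sample size works uniformly, even for $d=5$.

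Theorem 1 concerns exact recovery. Asking for only some of the edges does not remove the factor $\ell^\gamma$.

**Corollary 1.** *Let $t\le3$ and $\zeta\in(0,1)$. There is $c>0$, depending only on $\zeta$ and $\gamma$, with the following property. If $1\le n\le c\ell^\gamma$, then for every estimator returning a tree there is a cascade in $\mathcal C(d,\delta)$ on which the expected number of correct edges is at most $\zeta d$.*

*Proof.* Put $J=\lceil3/\zeta\rceil$ and $c=J^{-2}(2J^2)^{-\gamma}$. The hypothesis forces $\ell\ge2J^2$. Take $k=2\lfloor\ell/(2J^2)\rfloor$ and $p=k^{-\gamma}$. Then $Jk\le d/J$, $k+1\le N$ and $np\le J^{-2}$.

Use (2) with $J$ legs. Attach all remaining vertices as leaves to the tip of a single leg $\omega$, chosen uniformly. Use the same errors and the same estimator randomness for all values of $\omega$.

With probability at least $1-Jnp\ge1-1/J$, all legs are silent in all samples. On this event the output equals the tree $T_1$ returned when $\omega=1$. The $J$ possible sets of edges joining the remaining vertices to a tip are disjoint, so $T_1$ contains on average at most $d/J$ edges of the true set. The legs supply at most $d/J$ further correct edges. The complementary event contributes at most $d/J$ to the expectation. The total is at most $3d/J\le\zeta d$. ∎

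## IV. Median cascade regression

Empirical cascade regression [1] returns a maximum spanning tree of the squared empirical correlations. We modify it to cope with heavy tails.

### A. The estimator

Split the samples into $B$ disjoint batches of size $b$. For a batch $I$, let $\langle S,S'\rangle_I$ be the average of $SS'$ over $I$, and let $\|S\|_I$ be the associated seminorm. Define
$$W_{ij}=\operatorname*{median}_{I}\ \frac{\langle x_i,x_j\rangle_I^2}{\|x_i\|_I^2\,\|x_j\|_I^2},$$
with $0/0=0$. *Median cascade regression* returns a maximum spanning tree for the weights $W_{ij}$. It takes $O(nd^2)$ arithmetic operations and does not depend on the scales of the variables. For $B=1$ it is the estimator of [1].

When correlations are close to $1$, we need to estimate $1-\rho_{ij}^2$ with small relative error. Call a batch $I$ *$\tau$-accurate* for the pair $\{i,j\}$ if
$$\big|\,\|S\|_I^2-\|S\|^2\big|\le\tau\|S\|^2\quad\text{for all }S\in\operatorname{span}(x_i,x_j).$$

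**Lemma 2.** *Let $x$ be a $\phi$-faithful cascade on $(T,r)$. Suppose that, for each pair of vertices, more than half of the batches are $(\phi/4)$-accurate. Then median cascade regression returns $T$.*

*Proof.* Put $\tau=\phi/4$ and $R=(1+\tau)/(1-\tau)$. Then $R^{-2}\ge(1-2\tau)^2>1-\phi$. We have
$$1-\rho_{ij}^2=\min_a\frac{\|x_i-ax_j\|^2}{\|x_i\|^2},$$
and the same identity holds for the empirical quantities in an accurate batch. Hence $(1-W_{ij})/(1-\rho_{ij}^2)\in[R^{-1},R]$ for every pair.

Let $u,w$ be distinct nonadjacent vertices, and let $\{i,j\}$ be an edge on the path between them. Name its endpoints so that the path contains a neighbor $v\ne j$ of $i$. By (1),
$$1-\rho_{ij}^2\le(1-\phi)(1-\rho_{jv}^2)\le(1-\phi)(1-\rho_{uw}^2).$$
It follows that $W_{ij}>W_{uw}$. So each pair outside $T$ is the strictly lightest edge of a cycle, and it lies in no maximum spanning tree. ∎

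### B. Solution of Problem 1

The Appendix shows that most batches are accurate for every pair. With this in hand, the upper bound is immediate.

**Theorem 2.** *There is a constant $C$, depending only on $q,\kappa,L$, such that median cascade regression recovers the tree of every $x\in\mathcal C(d,\delta)$ with probability at least $1-\beta$, provided that*
$$b\ge C\ell^\gamma\quad\text{and}\quad B\ge\begin{cases}C\log\frac d{\ell\beta}&t\le3,\\[2pt] C\log\frac d\beta&t\ge4.\end{cases}$$
*Consequently, up to factors depending only on $q,\kappa,L$,*
$$n^\star\asymp\begin{cases}\ell^{q/(q-2)}\log\frac d{\ell\beta}&t=1,\\[2pt] \ell\log\frac d{\ell\beta}&t=2,3,\\[2pt] \log\frac d\beta&t\ge4.\end{cases}$$

*Proof.* The cascade is $\phi$-faithful with $\phi=1/(2L+1)$. The hypothesis of Lemma 2 holds with probability at least $1-\beta$, by Lemma 8(i) if $t\le3$ and by Lemma 5 if $t\ge4$. The estimator uses $bB$ samples, and Theorem 1 gives the matching lower bounds. ∎

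For bounded errors and $t\le3$, the median is unnecessary.

**Corollary 2.** *Let $q=\infty$ and $t\le3$. With $n\ge C\ell\log(d/(\ell\beta))$ samples, empirical cascade regression recovers the tree of every $x\in\mathcal C(d,\delta)$ with probability at least $1-\beta$. No estimator improves on this sample size by more than a constant factor.*

*Proof.* Combine Lemma 8(ii) with Lemma 2. Optimality is Theorem 1 with $\gamma=1$. ∎

## V. Connections to Gaussian trees

For Gaussian errors, $\phi$-faithfulness alone ensures recovery from $O(\phi^{-1}\log d)$ samples [5]. Our bounds apply to this larger class too, at the cost of a logarithmic gap.

**Corollary 3.** *Let $t\le3$ and $0<\phi\le1/5$. Consider all $\phi$-faithful cascades on $d\ge5$ variables that satisfy conditions 2 and 3 of Section III-A. The minimax sample size for this class lies between $c\,d^\gamma\log(1/\beta)$ and $C\,d^\gamma\log(d/\beta)$, where $c$ and $C$ depend only on $q,\kappa,\phi$.*

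*Proof.* The class contains $\mathcal C(d,1/d)$ with $L=2$, so Theorem 1 gives the lower bound. Lemmas 2 and 5 give the upper bound. ∎

The separation also appears without standardization. Take two legs and $d=2k+1$, and replace (2) by the raw sums $x_i=\varepsilon_r+\sum_u\varepsilon_u$. The tree is a path, and every coefficient and error variance equals $1$. With independent Gaussian errors, $O(\log d)$ samples suffice [6]. With the three-wise independent signs of Lemma 1(i), the derivation of (4) is unchanged, and it shows that $\Omega(d)$ samples are necessary.

## VI. Conclusion

Uncorrelated errors suffice to identify the tree of a cascade, but they can make it much harder to learn. For the class $\mathcal C(d,\delta)$, the cost is a power of the correlation length $\ell$. Pairwise independence reduces this power to one. Three-wise independence gives no further improvement, and four-wise independence restores the rate for mutually independent errors.

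*a) Limitations and future work:* The polynomial lower bounds require strongly correlated neighbors. For fixed $\delta$ and $\beta$, all three rates have order $\log d$. The rates are sharp in $d$, $\delta$ and $\beta$, but we have not optimized the dependence on $q$, $\kappa$ and $L$. When the error variances are not comparable, Corollary 3 leaves a factor of $\log d$, and it does not determine the dependence on $\phi$. It would also be useful to have the corresponding rates for polytrees.

## Appendix

### A. Linear combinations of the errors

Put $s=\min\{q,3\}$ and $\alpha=s/2-1>0$. For $\sigma>0$ and $h\ge1$, say that $S=\sum_ia_i\varepsilon_i$ has *size* $(\sigma,h)$ if
$$\sum_ia_i^2\le\sigma^2\quad\text{and}\quad|S|_1:=\sum_i|a_i|\le\sigma\sqrt h.$$
One may think of $h$ as the effective number of terms in $S$. This subsection uses only conditions 2 and 3 of Section III-A. The degree of independence enters through the next lemma alone.

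**Lemma 3.** *If $S$ has size $(\sigma,h)$, then $\mathbb E|S|^s\le C\sigma^sh^{\gamma\alpha}$.*

*Proof.* Scale so that $\sigma=1$.

First suppose $t=1$. We have $\|S\|\le1$ and $\|S\|_{L_q}\le\kappa\sqrt h$. For finite $q$, Hölder's inequality gives
$$\mathbb E|S|^s\le(\mathbb E|S|^q)^{(s-2)/(q-2)}\le(\kappa^2h)^{\gamma\alpha}.$$
For $q=\infty$, use $|S|^s\le(\kappa\sqrt h)^{s-2}S^2$.

Now suppose $t\ge2$, and fix $w>0$. For $u>0$, write $S=S_u'+S_u''$. Here $S'_u$ is obtained by replacing each $\varepsilon_i$ with $\varepsilon_i\mathbf 1\{|\varepsilon_i|\le u/w\}$ minus its mean. The terms of $S''_u$ are centered and pairwise independent, so
$$\mathbb E(S_u'')^2\le\sum_ia_i^2\,\mathbb E\big[\varepsilon_i^2\mathbf 1\{w|\varepsilon_i|>u\}\big].$$
Chebyshev's inequality and Fubini's theorem give
$$\int_0^\infty su^{s-1}\,\mathbb P(|S_u''|>u/2)\,du\le4s\sum_ia_i^2\,\mathbb E\Big[\varepsilon_i^2\int_0^{w|\varepsilon_i|}u^{s-3}du\Big]\le Cw^{s-2}.\tag{5}$$

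If $t\in\{2,3\}$, take $w=4\sqrt h$. Then $|S_u'|\le2(u/w)\sqrt h=u/2$. So (5) bounds $\mathbb E|S|^s$ by $Ch^\alpha$.

If $t\ge4$, take $w=1$. Expanding the fourth power and using four-wise independence gives
$$\mathbb E(S_u')^4\le3+16\sum_ia_i^4\,\mathbb E\big[\varepsilon_i^4\mathbf 1\{|\varepsilon_i|\le u\}\big].$$
Since $s\le3$, Markov's inequality and Fubini's theorem yield
$$\int_1^\infty su^{s-1}\,\mathbb P(|S_u'|>u/2)\,du\le C+C\sum_ia_i^4\,\mathbb E|\varepsilon_i|^s\le C.$$
The range $u\le1$ contributes at most $1$. Adding (5) gives $\mathbb E|S|^s\le C$. ∎

We use two classical inequalities for independent centered variables $Y_1,\dots,Y_b$. The von Bahr–Esseen inequality [13] states that
$$\mathbb E\Big|\sum_jY_j\Big|^a\le2\sum_j\mathbb E|Y_j|^a\qquad(1\le a\le2).$$
Bernstein's inequality [14] states that if $|Y_j|\le M$ and $\mathbb EY_j^2\le V$, then
$$\mathbb P\Big(\Big|\frac1b\sum_jY_j\Big|>\lambda\Big)\le2\exp\Big(-\frac{b\lambda^2}{2V+2M\lambda/3}\Big).$$

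**Lemma 4.** *Let $S$ and $S'$ have sizes $(\sigma,h)$ and $(\sigma',h')$, and let $\lambda>0$. For a batch $I$, the probability that $|\langle S,S'\rangle_I-\langle S,S'\rangle|>\lambda\sigma\sigma'$ is at most*
$$C\lambda^{-s/2}\big((hh')^{\gamma/2}/b\big)^{\alpha}.\tag{6}$$
*If $q=\infty$ and $\lambda\le1$, it is also at most*
$$2\exp\big(-c\,b\lambda^2/\sqrt{hh'}\big).\tag{7}$$

*Proof.* Scale so that $\sigma=\sigma'=1$, and put $Y=SS'-\mathbb E(SS')$. By the Cauchy–Schwarz inequality and Lemma 3, $\mathbb E|Y|^{s/2}\le C(hh')^{\gamma\alpha/2}$. By the von Bahr–Esseen inequality, the batch average of $Y$ has absolute moment of order $s/2$ at most $2b^{-\alpha}\,\mathbb E|Y|^{s/2}$. Markov's inequality gives (6).

If $q=\infty$, then $|Y|\le2\kappa^2\sqrt{hh'}$ and $\mathbb EY^2\le\kappa^2\min\{h,h'\}\le\kappa^2\sqrt{hh'}$. Bernstein's inequality gives (7). ∎

**Lemma 5.** *Let $\tau\in(0,1)$. There is $C$, depending only on $q,\kappa,\tau$, such that the following holds whenever $b\ge Cd^\gamma$ and $B\ge C\log(d/\beta)$. With probability at least $1-\beta$, for each pair of vertices more than half of the batches are $\tau$-accurate.*

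*Proof.* Fix a pair $\{i,j\}$ and an orthonormal basis of $\operatorname{span}(x_i,x_j)$. Both basis elements have size $(1,d)$. A batch is $\tau$-accurate if their empirical Gram matrix is entrywise within $\tau/2$ of the identity. By (6), this fails with probability at most $1/36$ when $C$ is large.

The batches are independent, so at least half of them fail with probability at most $2^B36^{-B/2}=3^{-B}$. Now sum over the fewer than $d^2$ pairs. ∎

### B. Chaining along the tree

Throughout this subsection, $x\in\mathcal C(d,\delta)$ and $t\le3$, so that $\gamma\ge1$. Changing the signs of variables preserves both the class and the accuracy of batches. We therefore assume that all edge coefficients are positive.

Let $\operatorname{dist}(i,j)$ be the distance in $T$, and define the metric $\Delta(i,j)=\min\{\operatorname{dist}(i,j),\ell\}$. We often use $\delta\ell\le1$.

**Lemma 6.** *Put $C_1=6L^{3/2}$. Each $x_i$ has size $(C_1,\ell)$. Each difference $x_i-x_j$ has size $(C_1\sqrt{h\delta},h)$ for every $h\ge\max\{1,\Delta(i,j)\}$. Moreover, $\|x_i-x_j\|^2\ge\Delta(i,j)\,\delta/2$.*

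*Proof.* Expand $x_i$ in the standardized errors of $i$ and its ancestors. The root's coefficient is at most $1$. The coefficient of a nonroot vertex at distance $a$ from $i$ is at most $(1-\delta)^{a/2}\sqrt{L\delta}$. Hence
$$|x_i|_1\le1+\sqrt{L\delta}\,\min\{d,2/\delta\}\le3\sqrt{L\ell},$$
which proves the first claim.

For an edge, $x_i-x_{\mathrm{pa}_i}=e_i-(1-A_{i\,\mathrm{pa}_i})x_{\mathrm{pa}_i}$, and $1-A_{i\,\mathrm{pa}_i}\le L\delta$. So
$$|x_i-x_{\mathrm{pa}_i}|_1\le\sqrt{L\delta}+3L\delta\sqrt{L\ell}\le4L^{3/2}\sqrt\delta.$$

Write $\Delta=\Delta(i,j)$. If $\operatorname{dist}(i,j)\le\ell$, summing along the path gives
$$|x_i-x_j|_1\le C_1\Delta\sqrt\delta\quad\text{and}\quad1-\rho_{ij}\le L\Delta\delta.$$
Otherwise $\ell<d$, so $\Delta=\ell=1/\delta$. The same two bounds then follow from $|x_i-x_j|_1\le6\sqrt{L\ell}$ and $\rho_{ij}\ge0$. Since $\|x_i-x_j\|^2=2(1-\rho_{ij})$, they prove the second claim.

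Finally, $\rho_{ij}\le\exp(-\Delta\delta/2)\le1-\Delta\delta/4$, which proves the third. ∎

Let $w_0,\dots,w_{2d-2}$ be a depth-first tour of $T$, and set $w_a=w_{2d-2}$ for larger $a$. A *scale* is a number $h\in\{1,2,4,\dots\}$ with $h\le\ell$. A *cell* at scale $h$ is a segment $(w_a,\dots,w_{a+h-1})$, where $a\le2d-2$ is a multiple of $h$. Its *anchor* is $w_a$. There are at most $3d/h$ cells at scale $h$.

For each vertex $i$, fix one occurrence of $i$ in the tour. Let $i^h$ be the anchor of the cell at scale $h$ containing that occurrence. Then $i^1=i$ and $\Delta(i,i^h)\le h$.

**Lemma 7.** *There is a constant $C_2$ such that, for each cell at scale $h$ with anchor $u$ and each batch $I$, the event*
$$\|x_i-x_u\|_I\le C_2\sqrt{h\delta}\quad\text{for all $i$ in the cell}\tag{8}$$
*fails with probability at most $C(h^\gamma/b)^\alpha$. If $q=\infty$ and $b\ge C\ell$, it fails with probability at most $C\exp(-cb/h)$.*

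*Proof.* For a scale $g<h$, a *link of length $g$* is a difference $x_{w_{a+g}}-x_{w_a}$, where $a$ is an index of the cell and a multiple of $g$. There are $h/g$ such links. By Lemma 6, each has size $(C_1\sqrt{g\delta},g)$.

Apply (6) with $\lambda=(h/g)^{2/s}$. The probability that some link $S$ of length $g$ violates
$$\|S\|_I^2\le2C_1^2(h/g)^{2/s}g\delta\tag{9}$$
is at most $(h/g)\cdot C(g/h)(g^\gamma/b)^\alpha$. Since $\gamma\alpha>0$, the sum over scales $g<h$ is at most $C(h^\gamma/b)^\alpha$.

If $q=\infty$, apply (7) with $\lambda=1$ instead. The probability that (9) fails for some link is then at most
$$\sum_{g<h}2(h/g)\exp(-cb/g)\le C\exp(-cb/h),$$
provided $cb\ge h$.

Suppose that all links satisfy (9). The binary expansion of a position within the cell writes $x_i-x_u$ as a sum of links, at most one of each length. Thus
$$\|x_i-x_u\|_I\le\sqrt2\,C_1\sqrt{h\delta}\sum_{g<h}(g/h)^{1/2-1/s}.$$
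The geometric sum is bounded by a constant because $s>2$. ∎

**Lemma 8.** *Let $\tau\in(0,1)$. There is $C$, depending only on $q,\kappa,L,\tau$, with the following property. Suppose that either*

*(i) $b\ge C\ell^\gamma$ and $B\ge C\log(d/(\ell\beta))$, or*

*(ii) $q=\infty$, $B=1$ and $b\ge C\ell\log(d/(\ell\beta))$.*

*Then, with probability at least $1-\beta$, for each pair of vertices more than half of the batches are $\tau$-accurate.*

*Proof.* Let $\theta\in(0,1)$ be a small constant, chosen below. For $y\in[1,\ell]$, let $h(y)$ be the largest scale not exceeding $\max\{1,\theta y\}$. Then $h(y)\le y\le2h(y)/\theta$, and either $h(y)=1$ or $h(y)\le\theta y$. Put $H=h(\ell)$.

*The events.* For a batch $I$, consider the following events at each scale $h\le H$.

(a) For each cell at scale $h$, the event (8).

(b) If $h=H$, for each anchor $v$ at that scale, the event $\big|\,\|x_v\|_I^2-1\big|\le\theta$.

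(c) For each ordered pair of anchors $u,v$ at scale $h$ with $\Delta(u,v)\le4h/\theta$, the event that $D_0=x_u-x_v$ satisfies
$$\big|\,\|D_0\|_I^2-\|D_0\|^2\big|\le\theta h\delta,\qquad\big|\langle D_0,x_v\rangle_I-\langle D_0,x_v\rangle\big|\le\theta\sqrt{h\delta}.$$

There are at most $15(d/h)^2$ events at scale $h$.

*Five events control a pair.* Fix $i\ne j$. Put $\Delta=\Delta(i,j)$, $h=h(\Delta)$, $u=i^h$ and $v=j^h$. Then $\Delta(u,v)\le\Delta+2h\le4h/\theta$. Suppose that the batch satisfies

- event (a) for the cells of $i$ and of $j$ at scale $h$,
- event (a) for the cell of $j$ at scale $H$,
- event (b) for $j^H$, and
- event (c) for $(u,v)$.

We show that it is $\tau$-accurate for $\{i,j\}$. In this step, the constants in $O(\cdot)$ do not depend on $\theta$.

Put $D=x_i-x_j$ and $\sigma=\|D\|\le2$. Lemma 6 gives $\sigma^2\ge\Delta\delta/2\ge h\delta/2$. If $h=1$, then $u=i$ and $v=j$. Otherwise $h\delta\le\theta\Delta\delta\le2\theta\sigma^2$. In either case, (8) and Lemma 6 show that $x_i-x_u$ and $x_j-x_v$ have length $O(\sqrt\theta\,\sigma)$ in both $\|\cdot\|$ and $\|\cdot\|_I$.

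Similarly, $\|x_j-x_{j^H}\|_I=O(\sqrt\theta)$, because $H=1$ or $H\delta\le\theta$. Events (b) and (c) now give
$$\|x_j\|_I^2=1+O(\sqrt\theta),\qquad\|D_0\|_I^2=\|D_0\|^2+O(\theta\sigma^2),$$
$$\langle D_0,x_v\rangle_I=\langle D_0,x_v\rangle+O(\theta\sigma).$$

In both seminorms, $D_0/\sigma$ and $x_v$ have length $O(1)$, and they lie within $O(\sqrt\theta)$ of $D/\sigma$ and $x_j$, respectively. By the Cauchy–Schwarz inequality, the empirical and population Gram matrices of $(D/\sigma,x_j)$ therefore differ entrywise by $O(\sqrt\theta)$.

The population matrix has unit diagonal and off-diagonal entry $-\sqrt{(1-\rho_{ij})/2}$. Since $\rho_{ij}\ge0$, its eigenvalues are at least $1-1/\sqrt2$. So the batch is $O(\sqrt\theta)$-accurate. Fix $\theta$ small enough that it is $\tau$-accurate. From now on, constants may depend on $\theta$.

*Case (i).* Apply Lemma 7 to the events (a). Apply (6) to the events (b) and (c), using the sizes from Lemma 6. For (b), recall that $\ell\le2H/\theta$. We find that each event at scale $h$ fails in a given batch with probability at most
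$$C\big((h\ell)^{\gamma/2}/b\big)^\alpha=C(\ell^\gamma/b)^\alpha(h/\ell)^{\gamma\alpha/2}\le6^{-10}(h/\ell)^{\gamma\alpha/2},$$
where the last step uses the hypothesis on $b$.

The batches are independent, and we may assume $B\ge60/(\gamma\alpha)$. So the event fails in at least $B/10$ batches with probability at most
$$2^B\,6^{-B}(h/\ell)^{\gamma\alpha B/20}\le3^{-B}(h/\ell)^3.$$
Summing over all events and scales gives
$$\sum_{h\le H}15\Big(\frac dh\Big)^2 3^{-B}\Big(\frac h\ell\Big)^3\le30\Big(\frac d\ell\Big)^23^{-B}\le\beta.$$
Outside this exceptional set, every event fails in fewer than $B/10$ batches. The five events of any pair then hold together in more than half of the batches.

*Case (ii).* Use (7) and the second part of Lemma 7. Each event at scale $h$ fails in the single batch with probability at most $C\exp(-cb/\sqrt{h\ell})$. Once $cb\ge\ell$, the probability that any event fails is at most
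$$C\Big(\frac d\ell\Big)^2\sum_{h\le H}\Big(\frac\ell h\Big)^2\exp\Big(-\frac{cb}\ell\sqrt{\frac\ell h}\,\Big)\le C\Big(\frac d\ell\Big)^2\exp\Big(-\frac{cb}\ell\Big).$$
By the hypothesis on $b$, this is at most $\beta$. ∎
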